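# CONVERSE THEOREMS FOR THE RADIUS OF CONVERGENCE OF INTERPOLATORY ITERATIONS ON THE REAL LINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Analyticity of $F$ is known to keep the radius of convergence of the direct interpolatory iteration $I_n$ away from zero as $n$ grows. The converse question is studied for a real $C^\infty$ function $F$ of one variable whose only real zero $\alpha$ is simple.

If the radius is at least $r$ for all large odd $n$, then $F$ continues analytically to the two disks with diameters $(\alpha-r,\alpha)$ and $(\alpha,\alpha+r)$. If $F$ is analytic on the whole real line, the lower limit of the radii is exactly half the largest $r$ for which this continuation exists. If $F$ is entire of finite order, the radii determine its order, and they determine its type up to a factor depending only on the order.

## 1. INTRODUCTION

The direct interpolatory iteration $I_n$ for the equation $F(x)=0$ passes from $x_i$ to a zero of the Taylor polynomial of degree $n-1$ at $x_i$. Traub and Woźniakowski [76] bounded its radius of convergence $\Gamma_n^*$ at a simple zero $\alpha$ from below. The radius is at least $\frac12R(1+o(1))$ if $F$ is analytic in the ball of radius $R$ about $\alpha$, and at least $cn^{1/\rho}$ if $F$ is entire of order $\rho$ and finite type. They gave two real examples, the entire one with $\rho=1$, for which these bounds are sharp for odd $n$.

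We ask the converse question: what does a large radius of convergence say about $F$? The iteration is defined for every $C^\infty$ function, so it is not evident that analyticity is needed at all.

We answer this for a real $C^\infty$ function of one variable whose only real zero $\alpha$ is simple. Let $\gamma$ be the lower limit of $\Gamma_n^*$ over odd $n$. Let $S$ be the supremum of those $r$ for which $F$ continues analytically to the two disks with diameters $(\alpha-r,\alpha)$ and $(\alpha,\alpha+r)$. We prove the following.

- Always $\gamma\le S$, and equality can occur. Thus analyticity on both sides of $\alpha$ is necessary. Analyticity at $\alpha$ itself is not.
- If $F$ is analytic on the whole real line, then $\gamma=S/2$.
- If $F$ is entire of finite order, then $\Gamma_n^*\ge cn^{1/\rho}$ holds for some $c>0$ and all large odd $n$ if and only if $F$ grows at most like a function of order $\rho$ and finite type.

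The upper bounds hold for each individual function, however the zero of the Taylor polynomial is selected.

The basic theorem, proved in Section 2, says in particular that a positive $C^\infty$ function which is not analytic has Taylor polynomials of arbitrarily high degree with no real zero. The closest earlier result known to us is S. Bernstein's theorem that a function with nonnegative even derivatives is analytic; see the survey of Boas [71]. It is a special case of ours.

We borrow three ideas. Limits of renormalized Taylor coefficients go back to Agmon [49]; see also Breuer and Simon [11]. The Fourier argument in Lemma 2.2 is that of Roe [80]. Lemma 3.1 starts from the identity which Ghys, Tabachnikov and Timorin [13] use to show that Taylor polynomials are nested.

## 2. BREAKDOWN OF THE INTERPOLATORY ITERATION $I_n$

Let $D$ be an open interval and let $F:D\to\mathbb R$ be infinitely differentiable. Define

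$$(2.1)\quad f_k(y)=\frac{F^{(k)}(y)}{k!},\qquad T_m(x;y)=\sum_{k=0}^m f_k(y)(x-y)^k .$$

For $n\ge3$, an *orbit* of $I_n$ is a sequence $x_0,x_1,\dots$ in $D$ with $T_{n-1}(x_{i+1};x_i)=0$ for all $i$. We call a polynomial *positive* if it is positive on the whole real line. If $T_{n-1}(\cdot;y)$ is positive, then no orbit starts at $y$. In this section we locate such points $y$.

We shall use Taylor's formula in the form

$$(2.2)\quad F(x)-T_{l-1}(x;y)=(x-y)^l\int_0^1 l(1-v)^{l-1}f_l(y+v(x-y))\,dv .$$

The first lemma is a one-sided inequality of Landau's type.

**Lemma 2.1**

Let $[a,b]\subset D$, $d(\xi)=\min(\xi-a,b-\xi)$ and $\lambda\ge48$, and let $m$ be even. Suppose that on $[a,b]$ we have $|F|\le1$ and $f_kd^k\le\lambda^k$ for all even $k\le m$. Then, with $K=128$,

$$|f_k|d^k\le K\lambda^k\quad\text{on }[a,b],\qquad 0\le k<m .$$

**Proof**

Let $M_k=\lambda^{-k}\max|f_k|d^k$, so that $M_0\le1$. Fix $1\le k<m$ and $\xi\in(a,b)$. Put $t=d(\xi)/\lambda$, $h=8t/k$ and $g=f_{k-1}$. Since $(1-8/(k\lambda))^{k+2}\ge\frac12$, on $[\xi-h,\xi+h]$ we have

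$$|g|\le2M_{k-1}t^{1-k},\qquad f_j\le2t^{-j}\quad\text{for even } j\le\min(m,k+2).$$

The maxima below are taken over this interval.

If $k$ is odd, expanding $g(\xi\pm h)$ gives $|g'(\xi)|\le\frac2h\max|g|+\frac h2\max g''$. Hence $|f_k(\xi)|t^k\le\frac12M_{k-1}+16$.

If $k$ is even, then $k+2\le m$. The central difference formula gives $-g'(\xi)\le\frac1h\max|g|+\frac{h^2}6\max g'''$. Hence $-f_k(\xi)t^k\le\frac14M_{k-1}+64$, while $f_k(\xi)t^k\le1$ by assumption.

In both cases $M_k\le\frac12M_{k-1}+64$, and so $M_k\le128$. ■

The second lemma shows that a peak in the weighted Taylor coefficients produces a positive Taylor polynomial.

**Lemma 2.2**

Let $t\in C^1[a,b]$ be positive on $(a,b)$, with $t(a)=t(b)=0$ and $|t'|\le\theta<1$. There exist $\epsilon>0$ and $k_0\ge1$, depending only on $t$, with the following property.

Let $F\in C^\infty[a,b]$ be positive on $(a,b)$ and let $B_j=\max_{[a,b]}|f_j|t^j$. Suppose that $k\ge k_0$ and

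$$(2.3)\quad B_j\le e^{\epsilon|j-k|}B_k,\qquad j=0,1,\dots$$

Let the maximum $B_k$ be attained at $\eta$, and let $m$ be the even one of $k,k+1$. Then $T_m(\cdot;y)$ is positive for some $y\in(a,b)$ with $|y-\eta|\le k^{-1/2}$.

**Proof**

Otherwise there is a sequence of counterexamples with $k\to\infty$ and $\epsilon\to0$. All limits are taken along it, and we pass to subsequences freely. Normalize $B_k=1$ and assume $-t'(\eta)\to\kappa$. Put $\beta=(1-\kappa^2)^{1/2}>0$, $\omega=\kappa+i\beta$ and $h=t(\eta)$. Define

$$g_j(s)=h^{m+j}f_{m+j}(\eta+hs/m),\qquad j\ge-m,\quad\theta|s|<m .$$

The point $\eta+hs/m$ lies in $(a,b)$ because $|t'|\le\theta$. From (2.3),

$$(2.4)\quad |g_j(s)|\le e^{\epsilon(|j|+1)}\Big(\frac{h}{t(\eta+hs/m)}\Big)^{m+j}\le e^{\epsilon(|j|+1)}\Big(1-\frac{\theta|s|}m\Big)^{-m-j}.$$

For fixed $j$ the middle expression tends to $e^{\kappa s}$ locally uniformly. Also $g_j'=\frac{m+j+1}{m}g_{j+1}$. By the Arzelà–Ascoli theorem we may assume that $g_j\to G_j$ locally uniformly for every integer $j$, where

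$$G_j'=G_{j+1},\qquad|G_j(s)|\le e^{\kappa s}.$$

One of $|G_0(0)|$, $|G_{-1}(0)|$ equals $1$.

We identify the $G_j$. The functions $H_j=e^{-\kappa s}G_j$ are bounded by $1$. Their distributional Fourier transforms satisfy $\hat H_{j+1}=p\hat H_j$ with $p(\xi)=\kappa+i\xi$. Let $\phi$ be a test function with compact support in $\{|p|>1\}$. Then $p^{-l}\phi\to0$ in the Schwartz space as $l\to\infty$, so

$$\langle\hat H_j,\phi\rangle=\langle\hat H_{j+l},p^{-l}\phi\rangle\to0 .$$

If the support lies in $\{|p|<1\}$, the same holds as $l\to-\infty$. Thus $\hat H_j$ is supported in $\{\beta,-\beta\}$. Since $H_j$ is real and bounded, it is a combination of $\cos\beta s$ and $\sin\beta s$. Therefore $G_j(s)=\operatorname{Re}(c\,\omega^je^{\omega s})$ for some complex $c\ne0$.

Choose a real $s_0$ such that $c\,\omega e^{\omega s_0}=iA$ with $A>0$. Then

$$(2.5)\quad G_j(s_0+s)=\operatorname{Re}(iA\omega^{j-1}e^{\omega s}).$$

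In particular $G_1$ changes sign at $s_0$, so $g_1$ has a zero $s_1\to s_0$. Put $y=\eta+hs_1/m$. Then $f_{m+1}(y)=0$ and $|y-\eta|=O(1/k)$. Fix $U>1$ with $q=\theta U<1$, and write $x=y+hu$.

First let $|u|\ge U$. By (2.4), $|g_{-j}(s_1)|\le Ce^{\epsilon j}$ for $0\le j\le m$. Hence, uniformly in $u$,

$$u^{-m}T_m(x;y)=\sum_{j=0}^m g_{-j}(s_1)u^{-j}\to\operatorname{Re}\frac{iA\bar\omega}{1-\bar\omega/u}=\frac{A\beta}{|1-\omega/u|^2}\ge\frac{A\beta}4 .$$

Now let $|u|\le U$, so that eventually $x\in(a,b)$. Since $T_m(\cdot;y)=T_{m+1}(\cdot;y)$, formula (2.2) gives

$$F(x)-T_m(x;y)=u^{m+2}\,\frac{m+2}m\int_0^m\Big(1-\frac sm\Big)^{m+1}g_2(s_1+us)\,ds .$$

For $0\le s\le m$ we have

$$1-\frac{\theta|s_1+us|}{m}\ge\Big(1-\frac Cm\Big)\Big(1-\frac{qs}m\Big)\ge\Big(1-\frac Cm\Big)\Big(1-\frac sm\Big)^q .$$

By (2.4) the integrand is therefore $O(e^{-(1-q)s/2})$. By (2.5) the integral tends, uniformly in $u$, to

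$$\int_0^\infty e^{-s}\operatorname{Re}(iA\omega e^{\omega us})\,ds=-\frac{A\beta}{|1-\omega u|^2}\le-\frac{A\beta}{(1+U)^2}.$$

As $m$ is even, eventually $T_m(x;y)\ge F(x)>0$ for $|u|\le U$.

Thus $T_m(\cdot;y)$ is eventually positive, which is a contradiction. ■

We can now prove the basic theorem.

**Theorem 2.1**

Let $y_0\in D$ and $F(y_0)>0$. Assume one of the following.

(i) $F$ is not analytic at $y_0$.

(ii) The Taylor series of $F$ at $y_0$ has radius of convergence $\varrho$, $0<\varrho<\infty$, and $F$ is analytic and positive on $[y_0-\varrho,y_0+\varrho]\subset D$.

Then for every neighborhood of $y_0$ there are infinitely many even $m$ such that $T_m(\cdot;y)$ is positive for some $y$ in that neighborhood.

**Proof**

Assume (i). Take an arbitrarily small interval $[a,b]$ about $y_0$, and scale $F$ so that $0<\mu\le F\le1$ there. For even $m\ge2$ let $\lambda_m$ be the least nonnegative number with $f_md^m\le\lambda_m^m$ on $[a,b]$. If the $\lambda_m$ were bounded, Lemma 2.1 would make $F$ analytic on $(a,b)$. So we may let $m\to\infty$ through values for which $\lambda=\lambda_m$ exceeds all its predecessors, and then $\lambda\to\infty$.

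Choose $y$ with $f_m(y)d(y)^m=\lambda^m$. Put $t=d(y)/\lambda$ and $x=y+tu$. By Lemma 2.1,

$$T_m(x;y)=u^m+\sum_{k<m}c_ku^k,\qquad|c_k|\le K,\quad c_0\ge\mu .$$

This is positive for $|u|\ge K+1$ and for $|u|\le u_0=\mu/(2K)$.

Let $u_0\le|u|\le K+1$. Define $G(s)=t^mf_m(y+ts/m)$ and $E(s)=e^{2|s|/\lambda}$. For $|s|\le m\lambda/2$ we have

$$G(s)\le\Big(1-\frac{|s|}{m\lambda}\Big)^{-m}\le E(s).$$

For large $\lambda$, formula (2.2) gives

$$(2.6)\quad \frac{T_m(x;y)-F(x)}{u^m}=\int_0^m\Big(1-\frac sm\Big)^{m-1}(E-G)(us)\,ds-\int_0^m\Big(1-\frac sm\Big)^{m-1}(E(us)-1)\,ds .$$

The second integral tends to zero uniformly in $u$, because $(1-s/m)^{m-1}\le e^{-s/2}$.

The first integrand is nonnegative. Moreover $G$ has the primitive $t^{m-1}f_{m-1}(y+ts/m)$, whose modulus is at most $KE(s)$ by Lemma 2.1. With $L=4K/u_0$ and $\lambda$ large it follows that

$$\int_0^LG(us)\,ds\le\frac{3K}{u_0}=\frac{3L}4 .$$

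Since $E\ge1$, the first integral in (2.6) is at least $(1-L/m)^{m-1}L/4$, which tends to $e^{-L}L/4>0$. Hence eventually $T_m(x;y)>F(x)>0$ in this range too. This settles (i).

Assume (ii). We may take $y_0=0$ and $\varrho=1$. Let $V$ be the union of the open unit disk and two small open disks about $\pm1$, chosen so that $F$ is holomorphic in $V$ and positive on $V\cap\mathbb R\subset D$. If $\theta'<1$ is close to $1$, then $V$ contains the convex hull of the open unit disk and the points $\pm1/\theta'$. It then contains all the disks $|z-\xi|<1-\theta'|\xi|$ with real centers $\xi$.

Fix $\theta\in(\theta',1)$ and an arbitrary $\nu\in(0,1)$. Put $\delta=(\theta-\theta')\nu/3$ and

$$t(\xi)=1+2\delta-(\theta^2\xi^2+\delta^2)^{1/2},\qquad[a,b]=\{t\ge0\}.$$

For $\nu\le|\xi|\le b$ we have $t(\xi)+\delta\le1-\theta'|\xi|$. Thus the corresponding closed disks $|z-\xi|\le t(\xi)$ fill a compact subset of $V$. Cauchy's estimate gives

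$$(2.7)\quad |f_j(\xi)|t(\xi)^j\le C,\qquad\nu\le|\xi|\le b,\quad j\ge0 .$$

Let $B_j=\max|f_j|t^j$ and $\lambda=\limsup B_j^{1/j}$. Then $\lambda<\infty$ because $F$ is analytic on $[a,b]$, and $\lambda\ge t(0)>1$. Let $\epsilon$ be given by Lemma 2.2 for the weight $t/\lambda$.

Put $e_j=\log(B_j\lambda^{-j})$, so that $\limsup e_j/j=0$. Let $l\to\infty$ in such a way that $e_l/l\to0$, and let $j=k$ maximize $e_j-\epsilon|j-l|$. By the triangle inequality $e_j\le e_k+\epsilon|j-k|$ for all $j$. This is (2.3) for the weight $t/\lambda$. Furthermore

$$\epsilon|k-l|\le e_k-e_l\le\epsilon k/4+o(l).$$

Hence $k\ge l/2$ for large $l$, and $\log B_k\ge k\log\lambda+e_l\to\infty$. By (2.7), $B_k$ is then attained in $(-\nu,\nu)$. Lemma 2.2 gives positive polynomials $T_m(\cdot;y)$ with $m\to\infty$ and $|y|<2\nu$. ■

**Corollary 2.1**

Let $F$ be positive and infinitely differentiable on a bounded interval $(a,b)$. Suppose there is an $N$ such that $T_m(\cdot;y)$ has a real zero for all even $m\ge N$ and all $y\in(a,b)$. Then $F$ continues analytically to the disk with diameter $(a,b)$.

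**Proof**

By part (i) of Theorem 2.1, $F$ is analytic on $(a,b)$. By part (ii), its Taylor series at the midpoint has radius at least $(b-a)/2$. ■

**Remark 2.1**

Let $g$ have nonnegative even derivatives. On a compact subinterval, $F=C-g-e^x$ is positive for large $C$. Its Taylor polynomials of even degree $m\ge2$ have negative leading coefficients, and so have real zeros. Thus Corollary 2.1 contains Bernstein's theorem. ■

## 3. RADIUS OF CONVERGENCE OF $I_n$

Throughout this section $F$ has exactly one zero $\alpha$ in $D$, and $F'(\alpha)\ne0$. In the proofs we take $\alpha=0$ and $F'(0)>0$.

**Definition 3.1**

The *radius of convergence* $\Gamma_n^*$ is the supremum of those $r\ge0$ for which $(\alpha-r,\alpha+r)\subset D$ and every point of this interval starts some orbit of $I_n$ converging to $\alpha$. We put

$$\gamma=\liminf_{n\to\infty,\ n\text{ odd}}\Gamma_n^* .\qquad\blacksquare$$

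This allows the most favorable zero at each step, so an upper bound on $\Gamma_n^*$ holds for every selection rule. All our upper bounds come from one observation:

$$(3.1)\quad \text{if }T_{n-1}(\cdot;y)\text{ has no real zero, then }\Gamma_n^*\le|y-\alpha| .$$

**Definition 3.2**

$S$ is the supremum of those $r\ge0$ for which $(\alpha-r,\alpha+r)\subset D$ and the restrictions of $F$ to $(\alpha-r,\alpha)$ and $(\alpha,\alpha+r)$ continue analytically to the open disks having these intervals as diameters. ■

Disks of this kind also define the Borel polygon of a power series. If $F$ is holomorphic in $|z-\alpha|<R$ and $D$ contains the real diameter of that disk, then $S\ge R$.

We treat two cases.

(i) $F$ is smooth or analytic on the interval $D$.

(ii) $F$ is an entire function of finite order and $D=\mathbb R$.

**Case (i).** We begin with no assumption beyond $F\in C^\infty(D)$.

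**Theorem 3.1**

$$(3.2)\quad \gamma\le S .$$

**Proof**

Let $0<r<\gamma$. By (3.1), Corollary 2.1 applies to $F$ on $(0,r)$ and to $-F$ on $(-r,0)$. Hence $S\ge r$. ■

When no real singularity intervenes, $\gamma$ can be found exactly.

**Theorem 3.2**

If $F$ is analytic at $\alpha$, then

$$(3.3)\quad \liminf_{n\to\infty}\Gamma_n^*\ge S/2 .$$

If $S<\infty$ and $F$ is analytic on $[\alpha-S,\alpha+S]\subset D$, then $\gamma=S/2$.

**Proof**

Let $0<r<S/2$. Since $F$ is analytic at $0$, it is holomorphic near the closed disks $|z\pm r|\le r$. So for some $\delta>0$ it is holomorphic and uniformly bounded on the disks $|z-y|\le|y|+2\delta$, $-r\le y\le r$.

Let $0<|y|\le r$ and $h=\min(|y|/2,\delta)$. The ratio $(|y|+h)/(|y|+2\delta)$ is at most $q=(r+\delta)/(r+2\delta)$, and it is also at most $|y|/\delta$. Cauchy's estimate therefore gives

$$|F(\pm h)-T_{n-1}(\pm h;y)|\le C|y|q^{n-1}.$$

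The values $F(\pm h)$ have opposite signs and modulus at least $c|y|$. Here $C$ and $c>0$ do not depend on $y$ or $n$. So for all large $n$, uniformly in $y$, the polynomial $T_{n-1}(\cdot;y)$ has a zero of modulus at most $|y|/2$. This proves (3.3).

For the second assertion take $y_0>S/2$ so close to $S/2$ that $F$ is analytic on $[-2y_0,2y_0]\subset D$. By the definition of $S$, the Taylor series at one of the points $\pm y_0$ has radius less than $y_0$. On its closed interval of convergence $F$ is analytic and has no zero. Theorem 2.1(ii), applied to $F$ or $-F$, and (3.1) give $\gamma\le y_0$. ■

**Corollary 3.1**

If $D=\mathbb R$ and $F$ is analytic on $\mathbb R$, then

$$(3.4)\quad \liminf_{n\to\infty}\Gamma_n^*=\gamma=S/2 .\qquad\blacksquare$$

For example, let $F$ be meromorphic in the plane with no real poles. Then (3.4) reads

$$\gamma=\inf_\zeta\frac{|\zeta-\alpha|^2}{2|\operatorname{Re}\zeta-\alpha|},$$

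where $\zeta$ runs over the poles. For $F(x)=\arctan x$ we get $\Gamma_n^*\to\infty$, although the Taylor series at the zero has radius $1$.

**Remark 3.1**

No knowledge of $\alpha$ is needed to attain (3.3). In its proof $T_{n-1}(\cdot;y)$ and its derivative converge to $F$ and $F'$ on $|x-y|\le|y|+\delta$, uniformly in $y$. For large $n$ the polynomial therefore has only one zero in that interval. So it suffices to take the real zero nearest to $x_i$. ■

We show next that Theorem 3.1 cannot be improved in two respects.

**Theorem 3.3**

(i) There is an $F$ with $\Gamma_n^*=S=1$ for all odd $n\ge3$.

(ii) There is an $F\in C^\infty(\mathbb R)$, not analytic at $\alpha$, with $\Gamma_n^*=\infty$ for all $n\ge3$.

**Proof**

For (i) let $F(x)=2x-1+\sqrt{1-x}$ on $D=(-\infty,1)$. Its only zero is $0$, we have $S=1$, and $F^{(k)}<0$ for $k\ge2$. For odd $n$ and $y\ne0$, Lagrange's form of the remainder gives

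$$T_{n-1}(0;y)=f_n(\xi)y^n$$

for some $\xi$ between $0$ and $y$. This has the sign opposite to that of $T_{n-1}(y;y)=F(y)$. So every $y$ starts an orbit which moves monotonically toward $0$. By continuity its limit is a zero of $F$.

For (ii) let $\psi(s)=c\exp(-s^{1/4})\sin s^{1/4}$ be Stieltjes' function, all of whose moments on $(0,\infty)$ vanish. Choose $c>0$ so that $\int_0^\infty s|\psi|\,ds\le\frac16$. Put $F(x)=x$ for $x\le0$ and

$$F(x)=x+\int_0^\infty e^{-sx}\psi(s)\,ds,\qquad x>0 .$$

The integral is analytic for $x>0$ and not identically zero, and it vanishes with all its derivatives at $0$. Thus $F$ is $C^\infty$ and not analytic at $0$. Also $F'\ge\frac56$.

Let $m=n-1$ and $w=T_m(\cdot;y)$. If $y\le0$, then $w(x)=x$. If $y>0$, then

$$w(x)=x+\int_0^\infty e^{-sy}E_m(s(y-x))\psi(s)\,ds,\qquad E_m(v)=\sum_{k=0}^m\frac{v^k}{k!}.$$

Since $\int\psi\,ds=0$ and $0\le1-e^{-v}E_m(v)\le v/m$ for $v\ge0$, we have $|w(0)|\le y/(6m)$. For $|x|\le y/m$ we have $0\le E_{m-1}(s(y-x))\le3e^{sy}$, and hence $w'(x)\ge\frac12$. So $w$ has a zero of modulus at most $y/(3m)$. ■

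**Case (ii).** Now $S=\infty$, and the question is how fast $\Gamma_n^*$ grows. Lemma 2.2 will bound $F$ off the real axis by its values on the axis. To control the growth along the axis we need a maximum principle.

**Lemma 3.1**

Let $m\ge2$ be even, and let $y$ maximize $\Phi(\xi)=T_m(b;\xi)$ on $[a,b]$. Then

$$(3.5)\quad T_m(x;y)\ge F(x),\qquad x\in[a,b],$$

$$(3.6)\quad T_m(x;y)\ge T_m(x;z)+\Big(\frac{x-z}{b-z}\Big)^m(\Phi(y)-\Phi(z)),\qquad x\notin[a,b],\quad a\le z<y .$$

**Proof**

Let $Q(\xi)=((x-\xi)/(b-\xi))^m$ for $\xi<b$. Differentiating (2.1) gives

$$\frac{\partial}{\partial\xi}T_m(x;\xi)=(m+1)f_{m+1}(\xi)(x-\xi)^m=Q(\xi)\Phi'(\xi).$$

For $a\le z<b$, integration by parts yields

$$T_m(x;y)-T_m(x;z)=Q(z)(\Phi(y)-\Phi(z))+\int_z^y(\Phi(y)-\Phi(\xi))Q'(\xi)\,d\xi .$$

This holds also if $y=b$, since $\Phi(b)-\Phi(\xi)=O((b-\xi)^{m+1})$. The integral is nonnegative whenever $Q$ does not decrease as $\xi$ moves from $z$ to $y$.

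If $x>b$, then $Q$ is increasing. If $x<b$, then $Q$ increases as $\xi$ moves away from $x$. This gives (3.6), and with $z=x$ it gives (3.5) for $x<b$. For $x=b$, (3.5) says that $\Phi(y)\ge\Phi(b)$. ■

**Lemma 3.2**

Let $F$ be entire and positive on $(0,\infty)$. Let $N(r)=Ar^\rho+N_0$ with $A,\rho>0$. Suppose that $T_m(\cdot;y)$ is not positive whenever $0<y\le r$ and $m\ge N(r)$ is even. Then for $0<\vartheta<\pi/2$,

$$(3.7)\quad \log|F(z)|\le C(\rho,\vartheta)A|z|^\rho+O(\log|z|),\qquad|\arg z|\le\vartheta,\quad z\to\infty .$$

**Proof**

Fix $\theta\in(0,1)$ with $\theta^2>\max(\sin\vartheta,\frac12)$. We may assume that $N_0$ is at least the number $k_0$ of Lemma 2.2 for the weight $\theta\xi(1-\xi)$ on $[0,1]$. For $r>0$ put

$$t(\xi)=\theta\xi(1-\xi/r),\qquad\mu(r)=\max_{[0,r]}F,\qquad P(r)=2\cdot25^{N(r)}\mu(r).$$

We first prove

$$(3.8)\quad |f_j(\xi)|t(\xi)^j\le P(r),\qquad0\le\xi\le r,\quad j\ge0 .$$

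Since $F$ is entire, the numbers $B_j=\max_{[0,r]}|f_j|t^j$ tend to zero. Let $B=B_k$ be the largest of them, attained at $\eta$. Lemma 2.2, applied to $x\mapsto F(rx)$, shows that $k<N(r)$. If $k=0$, then (3.8) is clear, so let $k\ge1$.

On the disk $|z-\eta|\le t(\eta)/2$ we have $|F|\le2B$, and on its real diameter $|F|\le\mu(r)\le B$. In either half-disk, the harmonic measure of the arc at a point with $|z-\eta|\le t(\eta)/5$ is at most $\frac4\pi\arctan\frac25<\frac12$. Since $\log|F|$ is subharmonic, $|F|\le(2B\mu(r))^{1/2}$ at such points. Cauchy's estimate gives $B\le5^k(2B\mu(r))^{1/2}$, which proves (3.8).

Next let $m$ be the least even integer with $m\ge N(2r)$. We prove

$$(3.9)\quad \mu(2r)\le4\cdot22^mP(r).$$

Write $P=P(r)$ and rescale the variable so that $r=1$. For $\frac14\le\xi\le\frac12$ we have $t(\xi)>\frac1{11}$, so (3.8) gives

$$(3.10)\quad |T_m(x;\xi)|\le2P(11|x-\xi|)^m\qquad\text{if }|x-\xi|\ge\tfrac14 .$$

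Suppose that $F(b)>4\cdot22^mP$ for some $b\in[1,2]$, and apply Lemma 3.1 on $[\frac14,b]$. By (3.10), $|\Phi|\le2\cdot22^mP$ on $[\frac14,\frac12]$, whereas $\Phi(y)\ge\Phi(b)=F(b)$. Hence $y>\frac12$ and $\Phi(y)-\Phi(\frac12)>2\cdot22^mP$.

By (3.5), $T_m(x;y)>0$ on $[\frac14,b]$. For all other $x$, (3.6) with $z=\frac12$ and (3.10) give

$$T_m(x;y)\ge2P\,|x-\tfrac12|^m\big((44/3)^m-11^m\big)>0 .$$

This contradicts the hypothesis, and (3.9) follows.

Thus $\log\mu(2r)\le\log\mu(r)+CN(2r)$ with an absolute constant $C$. Summing over powers of $2$, we obtain

$$\log P(r)\le C(\rho)Ar^\rho+O(\log r).$$

Finally let $|\arg z|\le\vartheta$, and take $\xi=|z|/\cos\vartheta$ and $r=\xi/(1-\theta)$. Then $|z-\xi|\le\xi\sin\vartheta$ and $t(\xi)=\theta^2\xi$. By (3.8), $|F(z)|\le P(r)/(1-\theta^{-2}\sin\vartheta)$. This proves (3.7). ■

Let $M(r)=\max_{|z-\alpha|=r}|F(z)|$.

**Theorem 3.4**

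For every $\rho>0$ there are positive constants $c_1,c_2$, depending only on $\rho$, with the following property. Let $F$ be a real entire function of finite order whose only real zero is simple, and let

$$\sigma=\limsup_{r\to\infty}r^{-\rho}\log M(r)\in[0,\infty].$$

Then, with the conventions $1/0=\infty$ and $1/\infty=0$,

$$(3.11)\quad c_1\sigma^{-1/\rho}\le\liminf_{n\to\infty,\ n\text{ odd}}n^{-1/\rho}\,\Gamma_n^*\le c_2\sigma^{-1/\rho}.$$

**Proof**

The lower bound is due to Traub and Woźniakowski [76], and we include a short proof. Let $\sigma<\sigma'<\infty$ and $r=\frac14(n/(2\sigma'))^{1/\rho}$. For large $n$ and $|y|\le r$, Cauchy's estimate on $|z-y|=3r$ gives

$$|F(\pm1)-T_{n-1}(\pm1;y)|\le2^{1-n}M(4r)\le2^{1-n}e^{n/2}\to0 .$$

So $T_{n-1}(\cdot;y)$ has a zero in $(-1,1)$. By (3.3), $\Gamma_n^*>1$ for large $n$. Hence $\Gamma_n^*\ge r$.

For the upper bound let $c$ be any positive number less than the lower limit in (3.11). If there is none, there is nothing to prove. By (3.1), Lemma 3.2 applies to $F(z)$ and to $-F(-z)$ with $A=c^{-\rho}$.

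Let $\rho'$ exceed both $\rho$ and the order of $F$. Put $\delta=\pi/(3\rho'+3)$, and let $C=C(\rho,\pi/2-\delta)>0$ be the constant in (3.7). The bound (3.7) holds everywhere outside the two sectors $|\arg(\pm z/i)|<\delta$.

In the upper sector $\operatorname{Re}(z/i)^\rho\ge\frac12|z|^\rho$. Hence

$$F(z)\exp\big(-4CA(z/i)^\rho\big)$$

is bounded on its sides, and is $O(\exp|z|^{\rho'})$ inside. The opening $2\delta$ is less than $\pi/\rho'$, so by the Phragmén–Lindelöf theorem this function is bounded in the sector. The lower sector follows by symmetry. Thus $\sigma\le4Cc^{-\rho}$.

In particular the order of $F$ is at most $\rho$. We may therefore repeat the argument with $\rho'=\rho+1$, and then $C$ depends only on $\rho$. This gives $c\le(4C/\sigma)^{1/\rho}$. ■

Applying (3.11) with $\rho$ above and below the order of $F$, we get the following formula.

**Corollary 3.2**

If $F$ is a real entire function of finite order whose only real zero is simple, then its order equals

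$$\limsup_{n\to\infty,\ n\text{ odd}}\frac{\log n}{\log\Gamma_n^*}.\qquad\blacksquare$$

**Remark 3.2**

Odd $n$ cannot be replaced by even $n$ in Theorem 3.4. Traub and Woźniakowski [76] note that $e^x-a$, $a>0$, has $\Gamma_n^*=\infty$ for even $n$.

The restriction to one equation is also needed. For every $g\in C^\infty(\mathbb R)$, the iteration $I_n$ solves the system $u=0$, $v-g(u)=0$ in two steps from any starting point.

Finite order was used only in the Phragmén–Lindelöf step. We do not know whether this assumption can be dropped. ■
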